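# How Much Faster than Exact ADMM Can Local Training ADMM Be?

Claude

*Autonomous unpublished manuscript*

***Abstract*— Local Training ADMM (LT-ADMM) replaces each proximal update of the distributed ADMM with a few warm-started gradient steps. Published experiments show that fewer steps can give faster convergence per communication round. We determine how large this effect can be. We consider smooth, strongly convex costs on a connected graph, with a common local step-size at most the inverse smoothness constant of the local subproblems. Let $T$ and $T_{\rm ex}$ be the numbers of rounds that LT-ADMM and exact ADMM, with the same penalty, need to halve the error from every state, each in its natural norm. For every problem instance and every common number of local steps we prove $T_{\rm ex}\le C(T+\varepsilon^2T^2)$, where $C$ is an absolute constant and $\varepsilon\le 1-d_{\min}/d_{\max}$ measures degree imbalance. On regular graphs, therefore, truncation gains at most a constant factor. The term $\varepsilon^2T^2$ is attained for arbitrarily small imbalance, even if exact ADMM retunes its penalty. For quadratic costs with a common Hessian on a regular graph, the asymptotic speed-up is below 2, and this constant is sharp.**

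## I. Introduction

When agents train a model over a peer-to-peer network, exchanging parameters often costs more than computing gradients. Local training addresses this by placing several gradient steps between communications, and the usual expectation is that more local work means fewer rounds.

LT-ADMM, proposed by Ren, Bastianello, Johansson and Parisini [1], is a good place to test this expectation. It approximates the proximal update of the distributed ADMM [2] by $\tau$ gradient steps, so it has a natural benchmark: exact ADMM, obtained as $\tau\to\infty$. Table II of [1] shows that the benchmark can be beaten. On a ring with penalty $10^{-2}$, the observed rate is $0.9770$ for $\tau=5$ and $0.9880$ for $\tau=100$, so the less accurate method is almost twice as fast. This raises the question we study: *on a given problem, how many rounds can be saved by not solving the local subproblems?*

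Let us place this question in the literature. Linear convergence of LT-ADMM is shown in [1] for regular graphs and small step-sizes, and a stochastic variant is analyzed on general graphs in [3]. Rates for exact distributed ADMM are given in [4], [5], [6]. Tang and Zhang [7] compare ADMM and linearized ADMM through worst-case bounds. Liu, Xu and Yin [8] allow a fixed number of inner iterations, and identify ADMM as the preconditioning that minimizes a convergence bound. Wang and Wang [9] compute the worst-case performance of gradient tracking with local steps, and find that the benefit saturates at two steps. These works bound an algorithm over a class of problems or analyze exact ADMM alone. To our knowledge, no earlier result limits the advantage of truncated over exact local training on each individual problem.

The answer depends on the regularity of the graph, which appears in [1] as a technical assumption. Under the assumptions of Section II, our contributions are the following.

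- We prove $T_{\rm ex}\le C(T+\varepsilon^2T^2)$ for all smooth, strongly convex costs. The constant does not depend on the costs, the dimension, the graph or the parameters. The imbalance $\varepsilon$ vanishes on regular graphs with common parameters, and on any graph with a common $\tau$ and step-sizes inversely proportional to the degrees.
- We show that the term $\varepsilon^2T^2$ is tight up to an absolute constant, for a sequence of imbalances tending to zero and for every $\tau$. In particular, on some $N$-agent problems one gradient step per round gives $T=O(\sqrt N)$, while exact ADMM needs $\Omega(N)$ rounds for every penalty.
- For quadratic costs with a common Hessian on a regular graph, we show that the supremum of the asymptotic speed-up is exactly 2.

The main proof slows down a trajectory of exact ADMM and shows that LT-ADMM, started on it, must follow it. Comparing a damped system with a nearly undamped trajectory is an idea from stabilization theory [10]. A square-root limit on speed-ups is familiar from lifted Markov chains [11], which França and Bento [6] relate to the advantage of ADMM over gradient descent.

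## II. Problem Formulation and Algorithms

### A. Problem formulation

A network of $N\ge2$ agents seeks the minimizer $x^*$ of $\sum_{i=1}^Nf_i(x)$ over $x\in\mathbb R^n$. Agent $i$ has neighbors $\mathcal N_i$ and degree $d_i=|\mathcal N_i|$. We write $|\cdot|$ for the Euclidean norm and $|x|_M^2=x^\top Mx$.

*Assumption 1:* Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $L,\mu>0$.

*Assumption 2:* The graph is undirected and connected.

### B. Algorithms

Fix a penalty $\rho>0$. In round $k$ of LT-ADMM, agent $i$ starts from $\phi^0=x_{i,k}$ and computes
$$
\phi^{t+1}=\phi^t-\gamma_i\Big(\nabla f_i(\phi^t)+\rho d_i\phi^t-\sum_{j\in\mathcal N_i}z_{ij,k}\Big),\qquad t=0,\dots,\tau_i-1. \tag{1}
$$
It sets $x_{i,k+1}=\phi^{\tau_i}$, communicates with its neighbors, and updates
$$
z_{ij,k+1}=\tfrac12z_{ij,k}-\tfrac12z_{ji,k}+\rho x_{j,k+1}. \tag{2}
$$
The parameters may differ between agents but are constant in time. The value $\tau_i=\infty$ denotes an exact local solve, and *exact ADMM* has $\tau_i=\infty$ for all $i$.

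*Assumption 3:* $0<\gamma_i\le1/(L+\rho d_i)$ for all $i$.

Define
$$
\pi_i=1-(1-\gamma_i\rho d_i)^{\tau_i}\in(0,1],\qquad w_i=\frac{\rho d_i}{\pi_i},\qquad \varepsilon=1-\frac{\pi_{\min}}{\pi_{\max}}. \tag{3}
$$
We call $\varepsilon$ the *imbalance*. For common $\gamma$ and $\tau$, concavity of $t\mapsto1-(1-t)^\tau$ gives
$$
\varepsilon\le1-d_{\min}/d_{\max}. \tag{4}
$$

### C. Compact form and halving times

Let $\mathcal L$ be the graph Laplacian, $D=\operatorname{diag}(d_i)$ and $W=\operatorname{diag}(w_i)$, all tensored with $I_n$. Set
$$
K=\tfrac\rho2\mathcal L,\qquad B=K^{1/2},\qquad Q=W-K,\qquad Q_{\rm ex}=\rho D-K .
$$
Then $Q\succeq Q_{\rm ex}\succeq0$.

After one round, (2) gives $z_{ij}+z_{ji}=\rho(x_i+x_j)$, and we consider states with this property. Write $z_{ij}=\frac\rho2(x_i+x_j)-y_{ij}$, so that $y_{ij}=-y_{ji}$. The vector with blocks $\sum_jy_{ij}$ equals $Bp$ for a unique $p\in\operatorname{range}B$. In the state $u=(x,p)$, one round reads as follows (cf. [4]). With $v=Kx_k+Bp_k$, agent $i$ takes $\tau_i$ gradient steps from $x_{i,k}$ on
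$$
G_i(\phi)=f_i(\phi)+\langle v_i,\phi\rangle+\tfrac{\rho d_i}2|\phi-x_{i,k}|^2, \tag{5}
$$
and then $p_{k+1}=p_k+Bx_{k+1}$.

Let $F(x)=\sum_if_i(x_i)$. The fixed point is $(\mathbf 1\otimes x^*,p^*)$, where $Bp^*=-\nabla F(\mathbf 1\otimes x^*)$. We translate it to the origin and subtract from $F$ its tangent there. This preserves the iteration, and from now on $F\ge0$, $F(0)=0$ and $\nabla F(0)=0$.

The natural (semi)norms of the two methods are
$$
\|u\|^2=|x|_Q^2+|p|^2,\qquad \|u\|_{\rm ex}^2=|x|^2_{Q_{\rm ex}}+|p|^2 .
$$
Here $\sqrt\rho\,\|u\|_{\rm ex}$ is the Euclidean distance of $z$ from the fixed points of exact ADMM. Lemma 1 below shows that each method is nonincreasing in its own norm.

*Definition 1:* The *halving time* $T$ of LT-ADMM is the least $k\ge1$ such that $\|u_k\|\le\frac12\|u_0\|$ for every initial state $u_0$, or $\infty$ if there is none. The halving time $T_{\rm ex}=T_{\rm ex}(\rho)$ of exact ADMM is defined likewise with $\|\cdot\|_{\rm ex}$.

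*Remark 1:* One can instead use the norm $\|u\|_c^2=|x|^2_{\rho D}+|p|^2$ for both methods. We have $\|u\|\le\pi_{\min}^{-1/2}\|u\|_c$, and (7) below gives $\|u_{k+1}\|_c\le\|u_k\|$. Hence the corresponding halving time $T^c$ satisfies $T\le1+qT^c$ and $T^c\le1+qT$, with $q=\lceil\log_2(2/\sqrt{\pi_{\min}})\rceil$. For exact ADMM, $q=1$.

## III. Convergence Analysis

*Theorem 1:* Let Assumptions 1–3 hold. With the same penalty in both methods,
$$
T_{\rm ex}\le C\,(T+\varepsilon^2T^2),
$$
where $C=31000$. Moreover, $T_{\rm ex}\le64T^2$.

*Corollary 1:* Under Assumptions 1–3, $T_{\rm ex}\le CT$ if the agents use a common $\tau$ and either the graph is regular and $\gamma$ is common, or the graph is arbitrary and $\gamma_id_i$ is common.

*Remark 2:* We have not optimized $C$. A mechanical picture may help in reading the proof. The edges act as springs, the costs as dampers, and $w_i$ as the mass of agent $i$. Truncation multiplies this mass by $1/\pi_i$. If all masses grow by the same factor, a weakly damped oscillation survives at a lower frequency. If they do not, it can be detuned and brought into contact with a damper.

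The rest of this section proves Theorem 1. We may assume $T<\infty$.

### A. One round of LT-ADMM

The first lemma combines a standard estimate for inner gradient loops, of the type used in gradient sliding [12], with the usual primal-dual identities.

*Lemma 1:* If one round maps $u=(x,p)$ to $u^+=(x^+,p^+)$, then for every $\hat u=(\hat x,\hat p)$,
$$
\tfrac12\|u^+-\hat u\|^2-\tfrac12\|u-\hat u\|^2+\tfrac12\|u^+-u\|_{\rm ex}^2\le F(\hat x)-F(x^+)-\langle\hat p,Bx^+\rangle+\langle p^+,B\hat x\rangle. \tag{6}
$$
In particular,
$$
\|u^+\|^2\le|x^+|_W^2+|p^+|^2\le\|u\|^2. \tag{7}
$$

*Proof:* The function $G_i$ is $\rho d_i$-strongly convex and $1/\gamma_i$-smooth. With $r=1-\gamma_i\rho d_i$, the descent lemma and strong convexity give
$$
G_i(\phi^{t+1})-G_i(\hat x_i)\le\frac{r|\phi^t-\hat x_i|^2-|\phi^{t+1}-\hat x_i|^2}{2\gamma_i}.
$$
Multiply by $r^{\tau_i-1-t}$, sum over $t$, and use $G_i(x_i^+)\le G_i(\phi^{t+1})$. This yields
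$$
G_i(x_i^+)-G_i(\hat x_i)\le\tfrac{w_i-\rho d_i}2|x_i-\hat x_i|^2-\tfrac{w_i}2|x_i^+-\hat x_i|^2 .
$$
For $\tau_i=\infty$ the same inequality follows from strong convexity. Summing over the agents,
$$
F(x^+)-F(\hat x)+\langle v,x^+-\hat x\rangle+\tfrac12|x^+-x|^2_{\rho D}\le\tfrac12|x-\hat x|_W^2-\tfrac12|x^+-\hat x|_W^2 .
$$
Since $v=Bp^+-K(x^+-x)$ and $Bx^+=p^+-p$,
$$
\langle v,x^+-\hat x\rangle=\langle p^+-p,p^+-\hat p\rangle-\langle K(x^+-x),x^+-\hat x\rangle+\langle\hat p,Bx^+\rangle-\langle p^+,B\hat x\rangle .
$$
Applying $2\langle a-b,a-c\rangle=|a-b|^2+|a-c|^2-|b-c|^2$ to the first two terms gives (6). For (7), take $\hat u=0$ and use $\|u^+-u\|^2_{\rm ex}\ge|Bx^+|^2=|x^+|_K^2$. □

The next lemma is an instance of the principle that linear convergence forces an error bound [13].

*Lemma 2:* If a state $\hat u$ satisfies $\nabla F(\hat x)+B\hat p=-Q_{\rm ex}\alpha$ and $B\hat x=\beta$, then $\|\hat u\|\le4T\|(\alpha,\beta)\|_{\rm ex}$. This includes exact ADMM, with $\|\hat u\|_{\rm ex}$ and $T_{\rm ex}$.

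*Proof:* Let $\zeta=\|(\alpha,\beta)\|_{\rm ex}$. By convexity, the right side of (6) is at most
$$
\langle Q_{\rm ex}\alpha,x^+-\hat x\rangle+\langle\beta,p^+-\hat p\rangle\le\zeta\|u^+-\hat u\|.
$$
Hence the distance from $\hat u$ grows by at most $2\zeta$ per round. Starting at $u_0=\hat u$, we get $\|\hat u\|\le\|u_T\|+2T\zeta\le\frac12\|\hat u\|+2T\zeta$. □

### B. A slowed copy of exact ADMM

Fix a trajectory $(a_l,b_l)_{l\ge0}$ of exact ADMM. Put $g_l=\nabla F(a_l)$, $e_l=\|(a_l,b_l)\|^2_{\rm ex}$ and $\delta_l=e_{l-1}-e_l$. For $l\ge1$, the optimality condition of (5) and the dual update give
$$
Q_{\rm ex}(a_l-a_{l-1})=-g_l-Bb_l,\qquad b_l-b_{l-1}=Ba_l . \tag{8}
$$
Pairing the first equation with $a_l$ and using the second,
$$
\delta_l=2\langle g_l,a_l\rangle+|a_l-a_{l-1}|^2_{Q_{\rm ex}}+|Ba_l|^2 . \tag{9}
$$
All three terms are nonnegative, so $e_l$ is nonincreasing. Consequently,
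$$
\sum_{l\ge1}e_l\le Me_0\ \text{ on every trajectory}\quad\Longrightarrow\quad T_{\rm ex}\le\lceil4M\rceil . \tag{10}
$$

By (8) and (9), Lemma 2 applied to $(a_l,b_l)$ gives $e_l\le16T^2\delta_l$. Thus (10) yields $T_{\rm ex}\le64T^2$. This proves Theorem 1 when $\varepsilon\ge\frac12$, and we now assume $\varepsilon<\frac12$.

Set $h=\sqrt{\pi_{\max}}\le1$. By (3),
$$
\rho D\preceq h^2W\preceq2\rho D,\qquad0\preceq W-h^{-2}\rho D\preceq\varepsilon W. \tag{11}
$$
Let $a(t)$ and $b(t)$ be the piecewise linear interpolants of the trajectory. By (8), $Ba(t)=b(t)-b(t-1)$ for $t\ge1$. Fix an integer $j\ge1$, put $t_k=j+kh$, and define $\tilde u_k=(\tilde x_k,\tilde p_k)$ by
$$
\tilde x_k=\int_{t_k}^{t_{k+1}}a(t)\,dt,\qquad\tilde p_k=\int_{t_k-1}^{t_k}b(t)\,dt .
$$
These averages are chosen so that
$$
\tilde p_{k+1}-\tilde p_k=B\tilde x_k. \tag{12}
$$

Write $m=\lfloor t_k\rfloor$ and $\sigma_k^2=\delta_m+\delta_{m+1}+\delta_{m+2}+\delta_{m+3}$. Then $\tilde x_k/h$ is a convex combination of $a_m,a_{m+1},a_{m+2}$, and $\tilde p_k$ is one of $b_{m-1},b_m,b_{m+1}$. Also,
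$$
\Delta_k:=\tilde x_{k+1}-\tilde x_k=\int_0^h\!\!\int_0^ha'(t_k+t+t')\,dt\,dt'=h^2\sum_{l=m+1}^{m+3}c_l(a_l-a_{l-1}), \tag{13}
$$
with weights $c_l\ge0$ that sum to one. Put $\hat g_k=\sum c_lg_l$ and $\hat b_k=\sum c_lb_l$. By (8), $h^{-2}Q_{\rm ex}\Delta_k=-\hat g_k-B\hat b_k$. Since $Q=h^{-2}Q_{\rm ex}+(h^{-2}-1)K+(W-h^{-2}\rho D)$, we obtain
$$
Q\Delta_k+B\tilde p_k=-\hat g_k+Br_k+(W-h^{-2}\rho D)\Delta_k, \tag{14}
$$
where $r_k=\tilde p_k-\hat b_k+(h^{-2}-1)B\Delta_k$.

*Lemma 3:* For every $k\ge0$:

1. $F(\tilde x_k)\le\frac12\sigma_k^2$, and $\langle\hat g_k,x\rangle-F(x)\le\frac12\sigma_k^2$ for all $x$;
2. $|r_k|^2\le12\sigma_k^2$ and $|\Delta_k|_W^2\le6\sigma_k^2$;
3. $\|\tilde u_k\|^2\le3e_{j-1}$ and $e_{j-1}\le2\|\tilde u_0\|^2+\frac32\sigma_0^2$.

*Proof:* (1) Convexity and (9) give $F(a_l)\le\langle g_l,a_l\rangle\le\delta_l/2$. The first claim follows because $\tilde x_k$ is a convex combination of $0,a_m,a_{m+1},a_{m+2}$. The second follows from $\langle g_l,x\rangle-F(x)\le\langle g_l,a_l\rangle-F(a_l)\le\delta_l/2$.

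(2) We have $|\tilde p_k-\hat b_k|\le\sum_{l=m}^{m+3}|Ba_l|\le2\sigma_k$. For $m<l\le m+3$, we also have $|B(a_l-a_{l-1})|\le\sqrt2\sigma_k$. Thus (13) gives $|r_k|\le(2+\sqrt2)\sigma_k$. For the same $l$, the identity $\rho D=Q_{\rm ex}+K$ gives $|a_l-a_{l-1}|^2_{\rho D}\le3\sigma_k^2$. By (11) and (13), $|\Delta_k|_W^2\le6h^2\sigma_k^2$.

(3) For $l\ge j$ we have $|a_l|^2_{\rho D}\le e_l+\delta_l\le e_{j-1}$, and for $l\ge j-1$ we have $|b_l|^2\le e_{j-1}$. Together with (11), this proves the first bound. For the second, note that
$$
\tilde x_0/h=a_j+\tfrac h2(a_{j+1}-a_j),\qquad\tilde p_0=b_j-\tfrac12(b_j-b_{j-1}).
$$
Since $h^2Q\succeq Q_{\rm ex}$, we get $\|\tilde u_0\|\ge\|(\tilde x_0/h,\tilde p_0)\|_{\rm ex}\ge\sqrt{e_j}-\sigma_0/2$. Finally, $e_{j-1}\le e_j+\sigma_0^2$. □

### C. Deviation from the slowed copy

Run LT-ADMM from $u_0=\tilde u_0$, let $R=\|u_0\|$, and define
$$
\Phi_k=\tfrac12\|u_k-\tilde u_k\|^2-\tfrac12\|\tilde u_k\|^2=\tfrac12\|u_k\|^2-\langle x_k,Q\tilde x_k\rangle-\langle p_k,\tilde p_k\rangle .
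$$
Apply (6) with $\hat u=\tilde u_k$. By (12), the terms containing $p_{k+1}$ on the right cancel, leaving
$$
\Phi_{k+1}-\Phi_k+\tfrac12|Bx_{k+1}|^2\le F(\tilde x_k)-F(x_{k+1})-\langle Q\Delta_k+B\tilde p_k,x_{k+1}\rangle .
$$
Substitute (14) and bound the three resulting groups of terms.

- By Lemma 3, $F(\tilde x_k)+\langle\hat g_k,x_{k+1}\rangle-F(x_{k+1})\le\sigma_k^2$.
- By Lemma 3, $-\langle r_k,Bx_{k+1}\rangle\le6\sigma_k^2+\frac12|Bx_{k+1}|^2$.
- By (11), (7) and Lemma 3, the last term is at most $\varepsilon|\Delta_k|_W|x_{k+1}|_W\le\sqrt6\,\varepsilon R\sigma_k$.

Therefore
$$
\Phi_{k+1}-\Phi_k\le7\sigma_k^2+\sqrt6\,\varepsilon R\sigma_k . \tag{15}
$$

### D. Main comparison result

After $4T$ rounds, $\|u_{4T}\|\le R/16$. Hence $\Phi_{4T}\ge-R\sqrt{3e_{j-1}}/16$, whereas $\Phi_0=-R^2/2$. Let $S_j=\sum_{k<4T}\sigma_k^2$. Summing (15) and using the Cauchy–Schwarz inequality,
$$
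\tfrac12R^2\le RA+7S_j,\qquad A=\tfrac1{16}\sqrt{3e_{j-1}}+\varepsilon\sqrt{24TS_j}.
$$
Since $RA\le R^2/4+A^2$, it follows that
$$
R^2\le4A^2+28S_j\le\tfrac3{32}e_{j-1}+(28+192\varepsilon^2T)S_j .
$$
Insert this in $e_{j-1}\le2R^2+\frac32S_j$ and rearrange:
$$
e_{j-1}\le(71+476\varepsilon^2T)S_j .
$$

This holds for every $j\ge1$. For fixed $k$, we have $m=j+\lfloor kh\rfloor$, so the sum of $\sigma_k^2$ over $j$ is at most $4\sum_l\delta_l\le4e_0$. Thus $\sum_jS_j\le16Te_0$, and
$$
\sum_{l\ge0}e_l\le(1136\,T+7616\,\varepsilon^2T^2)\,e_0 .
$$
Theorem 1 now follows from (10). □

## IV. Tightness Results

The first term in Theorem 1 cannot be dropped, since $\tau_i=\infty$ gives $\varepsilon=0$ and $T=T_{\rm ex}$. The second term is also necessary, even against the best penalty.

*Theorem 2:* There is an absolute constant $C_1$ with the following property. Let $\ell\ge3$ be odd, let $\tau\ge1$ be an integer, and let $s$ be an integer that is sufficiently large in terms of $\ell$ and $\tau$. Then there are a graph with $N=3(\ell+1)s$ and $d_{\min}/d_{\max}=1-1/\ell$, scalar quadratic costs, and common parameters $\rho,\gamma$ satisfying Assumptions 1–3, such that LT-ADMM with $\tau$ local steps has
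$$
\frac1{2\ell}\le\varepsilon\le\frac1\ell,\qquad T\le C_1\ell\sqrt s,\qquad\text{while}\qquad\inf_{\rho'>0}T_{\rm ex}(\rho')\ge\frac{3s}4 .
$$
In particular, $\inf_{\rho'}T_{\rm ex}(\rho')\ge\frac3{4C_1^2}\varepsilon^2T^2$.

Taking $\ell=3$ and $\tau=1$ gives the separation between $O(\sqrt N)$ and $\Omega(N)$ stated in Section I. The instances are built around a resonance, and their condition number grows polynomially in $s$. We do not claim that they are typical. Subsections A–C prove the theorem.

### A. The network

Take three layers $V_0,V_1,V_2$ of $(\ell+1)s$ agents each. Inside $V_0$ and $V_1$, place a complete multipartite graph with parts of size $2s$. Inside $V_2$, use parts of size $s$. Join $V_1$ to $V_0$ by an $(\ell-1)$-regular bipartite graph, and $V_2$ to $V_0$ by an $\ell$-regular one.

Indexing quantities by layer, the degrees are
$$
d_1=(\ell-1)(s+1),\qquad d_0=d_1+\ell,\qquad d_2=\ell(s+1)=:d .
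$$
Let $\nu=1/(s+1)$ and assume $s\ge\ell^2$, so that $d_1<d_0<d_2$. Let $f_i(x)=\frac12H_ix^2$, with
$$
H_i=\nu^3d_i\ \text{ on }V_1\cup V_2,\qquad H_i=L:=\ell d\sqrt\nu<d\ \text{ on }V_0,
$$
and let $H=\operatorname{diag}(H_i)$. For LT-ADMM choose $\rho=1$ and $\gamma=1/(2\tau d)$, which satisfies Assumption 3.

On $[0,1/(2\tau)]$, the derivative of $1-(1-t)^\tau$ lies in $[\tau/2,\tau]$. Hence
$$
2d\le w_i\le4d,\qquad\pi_2\le\tfrac12,\qquad\pi_2-\pi_1\ge\tfrac1{4\ell}. \tag{16}
$$
Together with (4), this gives the bounds on $\varepsilon$.

### B. Exact ADMM is slow for every penalty

In this subsection $K$, $B$ and $Q_{\rm ex}$ are formed with the penalty $\rho'$.

Suppose first that $\rho'\ge2\nu^2$. Let $\xi$ equal $\ell$ on $V_1$, zero on $V_0$, and $-(\ell-1)$ on $V_2$. Then $\mathcal L\xi=\nu D\xi$ and $H\xi=\nu^3D\xi$. By (8), the plane of states $(\alpha\xi,\beta B\xi)$ is invariant, and on it
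$$
\alpha^+=\frac{\rho'(1-\nu/2)\alpha-(\rho'\nu/2)\beta}{\rho'+\nu^3},\qquad\beta^+=\beta+\alpha^+ .
$$
This map has determinant $(1-\nu/2)/(1+\nu^3/\rho')\ge1-\nu$. Halving the norm on a plane divides areas by at least four, so $(1-\nu)^{T_{\rm ex}}\le\frac14$. Bernoulli's inequality gives $T_{\rm ex}\ge3/(4\nu)$.

Suppose now that $\rho'<2\nu^2$. Take $\hat x\ne0$ supported on $V_0$ with zero sum, and choose $\hat p\in\operatorname{range}B$ with $B\hat p=-L\hat x=-H\hat x$. Since $K\preceq\rho'dI$, we have $|B\hat x|\le(\rho'd/L)|\hat p|$. Lemma 2 with $\alpha=0$ yields
$$
T_{\rm ex}\ge\frac L{4\rho'd}\ge\frac{\ell}{8\nu^{3/2}}\ge\frac3{4\nu}.
$$

### C. LT-ADMM is fast

For quadratic costs, the local steps can be summed explicitly. A round becomes
$$
\hat Q(x^+-x)=-Hx^+-Bp^+,\qquad p^+-p=Bx^+, \tag{17}
$$
where
$$
\hat Q=\operatorname{diag}\big(\psi(H_i+\rho d_i)\big)-H-K,\qquad\psi(t)=\frac t{1-(1-\gamma t)^\tau}.
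$$

Let $s\to\infty$ with $\ell$ and $\tau$ fixed. We have $w_i=\psi(d_i)$ and $L/d\to0$, and $\psi(t)/d$ is a fixed continuous function of $t/d$. Therefore $\hat Q-Q=o(d)$. By (16), $dI\preceq Q\preceq4dI$, so
$$
\mathcal E(u):=|x|^2_{\hat Q}+|p|^2=(1+o(1))\|u\|^2,
$$
and $0\prec\hat Q\preceq5dI$ for large $s$. The vectors that are constant on each layer form a subspace invariant under all the matrices above. We treat this subspace and its orthogonal complement separately.

*The complement.* The nonzero Laplacian eigenvalues of a regular complete multipartite graph are at least its degree. So here $K\succeq\frac12(\ell-1)sI\succeq\frac d4I$. As in (9), equation (17) gives
$$
\delta:=\mathcal E(u)-\mathcal E(u^+)\ge|x^+-x|^2_{\hat Q}+|Bx^+|^2 .
$$
Thus $|x^+|^2\le4\delta/d$, and
$$
\tfrac d4|p^+|^2\le|Bp^+|^2\le2|\hat Q(x^+-x)|^2+2|Hx^+|^2\le18d\delta .
$$
Hence $\mathcal E(u^+)\le92\delta$, and $\mathcal E$ contracts by the factor $92/93$ in each round.

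*Layer-constant states.* Divide squared norms by the layer size, and let $x_0,x_1,x_2$ be the values on the layers. With $k_1=\frac12(1-1/\ell)$ and $k_2=\frac12$,
$$
|Bx|^2=d\nu\sum_{i=1}^2k_i(x_i-x_0)^2 .
$$
Choose orthonormal coordinates $\eta_1,\eta_2$ for $p$ in which $Bx$ has entries $\sqrt{d\nu k_i}\,(x_i-x_0)$. Let $\bar w_i=\lim w_i/d\in[2,4]$, $X_i=\sqrt{d\bar w_i}\,x_i$ and $U=(X_0,X_1,X_2,\eta_1,\eta_2)$. Then $|U|=(1+o(1))\|u\|$, and (17) becomes
$$
U^+-U=\sqrt\nu\,(M+o(1))U^+ .
$$
Here $\dot U=MU$ is the system
$$
\dot X_0=-\beta X_0+\alpha_1\eta_1+\alpha_2\eta_2,\qquad\dot X_i=-\omega_i\eta_i,\qquad\dot\eta_i=\omega_iX_i-\alpha_iX_0\quad(i=1,2),
$$
with $\beta=\ell/\bar w_0$, $\alpha_i^2=k_i/\bar w_0$ and $\omega_i^2=k_i/\bar w_i=\pi_i/2$. By (16),
$$
\alpha_i^2,\omega_i^2\in[\tfrac1{12},\tfrac14],\qquad\beta\in[\tfrac\ell4,\tfrac\ell2],\qquad\omega_2^2-\omega_1^2\ge\tfrac1{8\ell}.
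$$
The last inequality is the detuning produced by truncation.

Take $|U(0)|=1$. All integrals below are over $[0,t]$, and all $O(\cdot)$ constants are absolute. Since $\frac d{dt}|U|^2=-2\beta X_0^2$, we have $|U|\le1$ and $\int X_0^2\le1/(2\beta)$. Put $J=\int|U|^2$ and $\Gamma=1+\sqrt{J/\ell}$, so that $\int|X_0||U|=O(\Gamma)$. With $Y=\alpha_1\eta_1+\alpha_2\eta_2$, direct differentiation gives
$$
\begin{aligned}
\tfrac d{dt}(X_0Y)&=Y^2-\beta X_0Y+O(|X_0||U|),\\
\tfrac d{dt}(\omega_1X_1\eta_2-\omega_2X_2\eta_1)&=(\omega_2^2-\omega_1^2)\eta_1\eta_2+O(|X_0||U|),\\
\tfrac d{dt}(X_i\eta_i)&=\omega_i(X_i^2-\eta_i^2)+O(|X_0||U|).
\end{aligned}
$$

Integrating the first identity gives $\int Y^2\le\beta^2\int X_0^2+O(\Gamma)=O(\ell\Gamma)$. The second gives $|\int\eta_1\eta_2|=O(\ell\Gamma)$. Expanding $Y^2$, we find $\int(\eta_1^2+\eta_2^2)=O(\ell\Gamma)$, and the third identity gives the same bound for $\int X_i^2$. Therefore $J=O(\ell+\sqrt{\ell J})$, that is, $J\le C_0\ell$ for an absolute constant $C_0$.

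Since $|U|$ is nonincreasing, $t|U(t)|^2\le C_0\ell$. So $e^{tM}$ has operator norm at most $\frac14$ at $t=16C_0\ell$. For this $t$, the matrix describing $\lceil t/\sqrt\nu\rceil$ rounds converges to $e^{tM}$ as $s\to\infty$. For large $s$, these rounds therefore halve $\|\cdot\|$ on both subspaces. This proves $T\le C_1\ell\sqrt s$ and completes the proof of Theorem 2. □

### D. Identical Hessians

In the simplest case, the classical calculation of critical damping gives the sharp constant for asymptotic rates.

*Proposition 1:* Let the graph be regular, let the costs be quadratic with a common Hessian, and let Assumptions 1–3 hold with common $\gamma$ and $\tau<\infty$. Let $r_\tau$ and $r_{\rm ex}$ be the spectral radii of the two iterations at the same penalty. Then
$$
\ln(1/r_\tau)<2\ln(1/r_{\rm ex}).
$$
For every such graph and every $\tau$, the constant 2 cannot be lowered.

*Proof:* Let $d$ be the degree. The iteration (17) splits into modes indexed by an eigenvalue $\lambda$ of the Hessian and an eigenvalue $\kappa$ of $K$. Exact ADMM has mass $q_{\rm ex}=\rho d-\kappa$, and LT-ADMM has mass $q=\psi(\lambda+\rho d)-\lambda-\kappa\ge q_{\rm ex}$.

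For $\kappa=0$, the reciprocal rate is $1+\lambda/q$, which decreases in $q$. For $\kappa>0$, the characteristic polynomial is $(q+\lambda+\kappa)z^2-(2q+\lambda)z+q$. The reciprocal rate is then
$$
1+\frac{2\kappa}{\lambda+\sqrt{\lambda^2-4q\kappa}}\quad\text{if }4q\kappa\le\lambda^2,\qquad\sqrt{1+\frac{\lambda+\kappa}q}\quad\text{otherwise}.
$$
As $q$ grows, this rises from $1+\kappa/\lambda$ to $1+2\kappa/\lambda<(1+\kappa/\lambda)^2$, and then falls. Applying this to the slowest mode of exact ADMM proves the inequality.

For sharpness, take $n=1$ and $L=\lambda$, and let $\rho\to0$. Let $\kappa_2$ be the least positive eigenvalue of $K$. Then $1/r_{\rm ex}=1+(1+o(1))\kappa_2/\lambda$. As $\gamma$ ranges over its admissible interval, $\Psi=\psi(\lambda+\rho d)$ takes all values in $[\lambda+\rho d,\infty)$. Choose $\Psi=(\lambda+2\kappa_2)^2/(4\kappa_2)$.

For small $\rho$, every mode with $\kappa\ge\kappa_2$ then has reciprocal rate $\sqrt{\Psi/(\Psi-\lambda-\kappa)}\ge1+2\kappa_2/\lambda$, with equality at $\kappa_2$. The mode $\kappa=0$ has reciprocal rate $1+(4+o(1))\kappa_2/\lambda$. Hence $1/r_\tau=1+2\kappa_2/\lambda$, and the ratio of logarithms tends to 2. □

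*Remark 3:* In the first three rows of Table II of [1], the best $\tau$ improves on $\tau=100$ by factors $1.47$, $1.93$ and $1.05$ in $\ln(1/r)$. These values are consistent with Proposition 1 but are not covered by it, since those experiments use non-quadratic, agent-dependent costs and a step-size beyond Assumption 3.

## V. Conclusions

We have compared LT-ADMM with exact ADMM on each individual problem, for smooth, strongly convex costs and step-sizes at most the inverse local smoothness. When all agents have the same $\pi_i$, as on a regular graph with common parameters, truncating local training shortens the halving time by at most a constant factor. In general the halving time of exact ADMM can exceed this bound by a term of order $\varepsilon^2T^2$, and no more. Three questions remain open here: the best constant in Corollary 1, its analogue for asymptotic rates with heterogeneous costs, and its validity for larger step-sizes.

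## References

[1] X. Ren, N. Bastianello, K. H. Johansson, and T. Parisini, "Distributed learning by local training ADMM," in *Proc. 63rd IEEE Conference on Decision and Control*, 2024.

[2] N. Bastianello, R. Carli, L. Schenato, and M. Todescato, "Asynchronous distributed optimization over lossy networks via relaxed ADMM: Stability and linear convergence," *IEEE Transactions on Automatic Control*, vol. 66, no. 6, pp. 2620–2635, 2021.

[3] X. Ren, N. Bastianello, K. H. Johansson, and T. Parisini, "Communication-efficient stochastic distributed learning," arXiv:2501.13516.

[4] W. Shi, Q. Ling, K. Yuan, G. Wu, and W. Yin, "On the linear convergence of the ADMM in decentralized consensus optimization," arXiv:1307.5561.

[5] F. Iutzeler, P. Bianchi, P. Ciblat, and W. Hachem, "Explicit convergence rate of a distributed alternating direction method of multipliers," arXiv:1312.1085.

[6] G. França and J. Bento, "Markov chain lifting and distributed ADMM," arXiv:1703.03859; and "How is distributed ADMM affected by network topology?" arXiv:1710.00889.

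[7] D. Tang and T. Zhang, "On the duality gap convergence of ADMM methods," arXiv:1508.03702.

[8] Y. Liu, Y. Xu, and W. Yin, "Acceleration of primal-dual methods by preconditioning and simple subproblem procedures," arXiv:1811.08937.

[9] Z. Wang and Y. Wang, "Local updates in distributed optimization: Provable acceleration and topology effects," arXiv:2601.03442.

[10] A. Haraux, "Une remarque sur la stabilisation de certains systèmes du deuxième ordre en temps," *Portugaliae Mathematica*, vol. 46, 1989.

[11] F. Chen, L. Lovász, and I. Pak, "Lifting Markov chains to speed up mixing," in *Proc. 31st ACM Symposium on Theory of Computing*, 1999.

[12] G. Lan, "Gradient sliding for composite optimization," *Mathematical Programming*, vol. 159, 2016.

[13] D. R. Luke, M. Teboulle, and N. H. Thao, "Necessary conditions for linear convergence of iterated expansive, set-valued mappings," *Mathematical Programming*, vol. 180, 2020.
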